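# Minimax estimation of node distances from multiple sparse heterogeneous networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately all distances between nodes can be estimated from $m$ networks on the same $n$ nodes, drawn at density $\rho$ from a multi-graphon that is $\alpha$-Hölder in the nodal positions. The estimator of Chandna and Maugis needs the total degree $d=nm\rho$ to exceed $\sqrt n$, and applies only to the distance obtained after averaging over networks. For this flattened distance we show that the minimax maximal error, capped at one, is of order
$$n^{-1/2}+(\log n/d)^{1/2}+(\log n/d^2)^{2\alpha/(4\alpha+1)}$$
whenever $\alpha\ge1/2$ or $d^2\le n\log n$. For the distance that retains network heterogeneity, we find the minimax rate up to logarithmic factors when $nm\rho^2\le\log n$. It involves three nonparametric exponents. At any density, uniformly consistent estimation is possible if and only if $d\gg\log n$ for the first distance, and if and only if also $n^3m\rho^2\gg\log n$ for the second. Our estimator runs in polynomial time for the flattened distance with $\alpha\ge1/2$, and uses exhaustive search otherwise.

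## 1 Introduction

Contact records, communication logs and brain scans often give many networks on one set of nodes. Nonparametric methods for such data usually begin by deciding which nodes connect alike. The standard measure is the squared $L^2$ distance between the connection profiles of two nodes. It has been used to form blocks [1], to select neighborhoods [20] and to measure the dimension of a graphon [12]. The sparsity that these methods tolerate is limited by this first step.

Chandna and Maugis [4] introduced the multi-graphon model, in which both nodes and networks carry latent positions. They write down two distances. One compares profiles network by network, and the other compares them after averaging, or *flattening*, over networks. They estimate the second by counting common neighbors, with stated error $\sqrt n/d$, where $d=nm\rho$ is the order of a node's degree summed over all networks. Their subsequent theory assumes $d^2\gg n\log n$. For sparser data they propose longer paths, which estimate a coarser distance. They do not estimate the first distance, although flattening can erase all differences between nodes.

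The same barrier appears for a single network. Issartel [12] gives upper and lower bounds for distance estimation in general dense graphons. He extends the upper bound to $\rho\gtrsim\sqrt{\log n/n}$ and leaves sparser networks as an open question [12, Section 6.1.1]. Borgs, Chayes, Shah and Yu [3] go below the barrier for kernels of fixed finite rank. They recover a spectrally reweighted distance, or the distance itself if the eigenvalues are known. Huang, Jiradilok and Mossel [10] recover a latent metric when the observations depend on the positions through that metric. Bounds on the mean squared error of edge probabilities, for one network [8, 14, 19] or several [9, 16], do not control every node. For heterogeneous networks, Lei, Zhang and Zhu [15] locate the statistical and computational thresholds for recovering two balanced communities, assuming $n^2\rho\to\infty$.

We determine how far the distance step of [4] can be improved over Hölder classes, with no assumption on rank or separation. Theorem 1 gives the minimax rate for the flattened distance up to constants. It covers every $\alpha\in(0,1]$ when $d^2\le n\log n$, and every density when $\alpha\ge1/2$. For Lipschitz multi-graphons, a spectral method estimates all the distances with error $n^{-1/2}+\sqrt{\log n/d}$, and no method does better. Neither the $\sqrt n$ barrier nor the coarser distance is therefore necessary. For $\alpha<1/4$ a slower term appears. With $m=1$, this answers the question of [12] for Hölder graphons.

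Theorem 2 gives the rate for the unflattened distance up to logarithmic factors when $nm\rho^2\le\log n$. Suppose that a fixed number of edges, with $d\le\sqrt n$, is spread over more and more networks. The nonparametric part of the error then rises, stays constant over a long range of $m$, and rises again. On the plateau, the rate $d^{-1/2}$ requires $\alpha\ge1/2$ instead of $\alpha\ge1/4$. If also $\alpha\ge1/2$ or $d^2\le n\log n$, we determine what is gained from $\alpha$-Hölder smoothness across networks. In the Lipschitz case the gain is at most logarithmic.

Our estimator finds a list of at most $n$ groups of nodes whose average profiles have a convex hull passing near every profile. It never has to identify the neighbors of a given node. Its last step is the familiar correction that leaves a second-order bias, as for quadratic functionals [2] and doubly robust nearest neighbors [5]. The lower bounds use Fano's inequality and the second moment method [11].

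## 2 Model elicitation

We use the random graph model of [4]. Fix $\alpha\in(0,1]$, $L>0$ and $M\ge2$.

**Definition 1 (Multi-graphon classes).** The class $\mathcal F_\alpha$ consists of the measurable $f:[0,1]^3\to[0,M]$ that are symmetric in the first two arguments, have $\iint f(x,y;z)\,dx\,dy=1$ for every $z$, and satisfy
$$|f(x,y;z)-f(x',y;z)|\le L|x-x'|^\alpha .$$
The class $\mathcal S_\alpha\subset\mathcal F_\alpha$ imposes the same Hölder condition in $z$. The class $\mathcal G_\alpha\subset\mathcal S_\alpha$ consists of the functions that do not depend on $z$, and describes replicated networks.

Small exponents arise naturally, since a Lipschitz graphon with $q$ latent dimensions has a $1/q$-Hölder representation on $[0,1]$ [13].

**Definition 2 (Observations).** Let $x_1,\dots,x_n,z_1,\dots,z_m$ be independent, uniform on $[0,1]$ and unobserved, and let $0<\rho\le1/M$. Given the positions, the variables $A_{ijl}=A_{jil}$, for $i<j$ and $l\in[m]$, are independent Bernoulli with means $\rho f(x_i,x_j;z_l)$. We set $d=nm\rho$.

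**Definition 3 (Distances).** With $\Delta_{ijl}(y)=f(x_i,y;z_l)-f(x_j,y;z_l)$, the *flattened distance* and the *multi-graphon distance* are
$$\bar D_{ij}=\int_0^1\Big(\frac1m\sum_l\Delta_{ijl}(y)\Big)^2dy,\qquad D_{ij}=\frac1m\sum_l\int_0^1\Delta_{ijl}(y)^2\,dy .$$
For a class $\mathcal C$, the minimax risk is
$$\mathsf R(\mathcal C)=\inf_{\hat D}\sup_{f\in\mathcal C}\mathbb E\max_{i,j}|\hat D_{ij}-D_{ij}|,$$
and $\bar{\mathsf R}(\mathcal C)$ is defined likewise with $\bar D$.

Estimators may be randomized and may use $\rho$, $\alpha$ and $M$. Throughout, $m\ge1$ is arbitrary and $n$ is sufficiently large. The threshold on $n$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\alpha,L,M$.

*Remark 1.* The distances in [4, Section 3.1] integrate over $z$, where ours average over the observed networks. For the integrated distances, Theorems 1 and 2 hold over $\mathcal F_\alpha$ and $\mathcal S_\alpha$ with $m^{-1/2}$ added to the term $r_0$ defined below. The proof is at the end of the appendix.

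## 3 Distance estimation via group averages

### 3.1 Connection profiles

Split the nodes into four fixed sets of nearly equal size. Any pair $i,j$ avoids two of them, which we call $R$ and $V$. There are boundedly many choices of $(R,V)$, so it suffices to treat all pairs outside $R\cup V$ for one choice.

Let $E=V\times[m]$ and $N=|E|$, so that $N\rho\asymp d$. On $\mathbb R^E$ we use $\langle g,h\rangle=N^{-1}\sum_eg_eh_e$, its norm $\|\cdot\|$, and $\|h\|_1=N^{-1}\sum_e|h_e|$. For $a\notin V$ put
$$A_a=(A_{avl})_{(v,l)\in E},\qquad f_a=\big(f(x_a,x_v;z_l)\big)_{(v,l)\in E}.$$
Given the positions, all entries of these $A_a$ are independent.

For a partition $\pi$ of $E$, let $\Pi$ be the orthogonal projection that averages over its cells. Let $\pi_0$ have cells $\{v\}\times[m]$ if the target is $\bar D$, and singleton cells if the target is $D$. Set $g_a=\Pi_0f_a$. In either case $\|g_i-g_j\|^2$ is the target with $\int dy$ replaced by an average over $V$. For $S\subset R$, write $f_S$ and $g_S$ for the averages of $f_a$ and $g_a$ over $a\in S$.

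### 3.2 Convex hulls of group averages

The estimator rests on the identity
$$2\langle g,c\rangle-\|c\|^2=\|g\|^2-\|g-c\|^2. \tag{1}$$
To estimate $\|g\|^2$ within $\delta$, it suffices to approximate $g$ within $\sqrt\delta$ by a vector $c$ for which the left side can be estimated within $\delta$.

Averages of $k$ profiles are natural candidates for $c$. However, one row $A_i$ is too sparse to be compared with all of them. We therefore select a short list from the rows in $R$, and only then look at $A_i$. Taking the convex hull of the list adds no noise, because a linear form is extremal at a vertex.

Below, $S$ ranges over the $k$-subsets of $R$ and $\varepsilon_S$ is the unit mass at $S$. For a list $\mathcal L$ of such subsets, $\mathcal W(\mathcal L)$ is the set of probability weights on $\mathcal L$.

**Algorithm 1 (Group average estimator).**

*Input:* the adjacencies, parameters $k,p,\delta$, and a family $\mathcal P$ of partitions of $E$.
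*Output:* $\hat D_{ij}$ for $i,j\notin R\cup V$.

1. Give each edge of each network an independent uniform color $s\in\{1,2,3,4\}$, and let $A^s_a$ be the part of $A_a$ with color $s$. Put $\nu=kN\rho/4$ and $B=2M+p/(\nu\delta)$. Define, coordinatewise,
$$U^s_{S,\pi}=\min\Big\{B,\ \frac4{k\rho}\,\Pi\sum_{a\in S}A_a^s\Big\}.$$
2. For each $S$, let $\pi_S\in\mathcal P$ maximize $\langle U^1_{S,\pi},U^2_{S,\pi}\rangle$, and put $U_S^s=U^s_{S,\pi_S}$. For real weights $u=(u_S)$, put $U^s_u=\sum_Su_SU^s_S$ and $G(u)=\langle U^3_u,U^4_u\rangle$.
3. Among nonempty lists $\mathcal L$ of at most $n$ subsets, choose one minimizing $\max_S\min_{w\in\mathcal W(\mathcal L)}G(\varepsilon_S-w)$.
4. Let $w_i\in\mathcal W(\mathcal L)$ maximize $2\langle A_i/\rho,U^3_w\rangle-G(w)$.
5. Return $2\langle(A_i-A_j)/\rho,U^3_{w_i-w_j}\rangle-G(w_i-w_j)$, clipped to $[0,M^2]$.

**Proposition 1.** *Condition on all positions. Suppose that $nm\rho^2\le\log n$ and $0<\delta\le1$. Suppose that every cell of every $\pi\in\mathcal P$ is a union of cells of $\pi_0$ and has at least $N/p$ elements. With $H=k\log n+\log|\mathcal P|$, assume that:*

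- *(a) every $a\notin V$ has a $k$-subset $S_a\subset R$ with $\|g_a-g_{S_a}\|^2\lesssim\delta$;*
- *(b) some $\pi^*\in\mathcal P$ has $\|g_a-\Pi^*g_a\|^2\lesssim\delta$ for all $a\in R$;*
- *(c) $\dfrac{\log n}d\lesssim\delta^2$, $\ \dfrac H{kd}\lesssim\delta$ and $\dfrac{pH}{(kd)^2}\lesssim\delta^2$.*

*Then, with probability $1-O(1/n)$, we have $\hat D_{ij}=\|g_i-g_j\|^2+O(\delta)$ for all $i,j\notin R\cup V$.*

### 3.3 A spectral estimator

For the flattened distance with $\alpha\ge1/2$, the search can be avoided. Put
$$r_0=n^{-1/2}+(\log n/d)^{1/2}.$$
Here we regard $g_a$ as a vector in $\mathbb R^V$, with the inner product normalized by $|V|$.

**Algorithm 2 (Spectral estimator).**

*Input:* the adjacencies, with $\delta=r_0\le1$ and $K=\lceil1/\delta\rceil$.
*Output:* $\hat D_{ij}$ for $i,j\notin R\cup V$.

1. Put $\bar A_a=\big((m\rho)^{-1}\sum_lA_{avl}\big)_{v\in V}$. Let $P$ project onto the leading $2K$ right singular vectors of the matrix with rows $\bar A_a$, $a\in R$.
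2. Let $Q$ set to zero the coordinates $v$ with $P_{vv}>2K/(\delta|V|)$.
3. Return $\|PQ(\bar A_i-\bar A_j)\|^2\wedge M^2$.

**Proposition 2.** *If $\alpha\ge1/2$, $f\in\mathcal F_\alpha$ and $r_0\le1$, then Algorithm 2 satisfies $\mathbb E\max_{i,j}|\hat D_{ij}-\bar D_{ij}|\lesssim r_0$.*

## 4 Minimax rates

### 4.1 Flattened distance

**Theorem 1.** *Suppose that*
$$\alpha\ge1/2\quad\text{or}\quad d^2\le n\log n. \tag{2}$$
*Then, for $\mathcal C$ equal to any of $\mathcal G_\alpha,\mathcal S_\alpha,\mathcal F_\alpha$,*
$$\bar{\mathsf R}(\mathcal C)\asymp1\wedge\Big\{\frac1{\sqrt n}+\sqrt{\frac{\log n}d}+\Big(\frac{\log n}{d^2}\Big)^{\frac{2\alpha}{4\alpha+1}}\Big\}.$$

The last term can be dropped if $\alpha\ge1/4$. If $\alpha<1/4$, it dominates once $d$ exceeds a suitable power of $\log n$.

This exponent is familiar from quadratic functionals [2, 6], but here it does not come from ignorance of the function. Its lower bound uses a single graphon of rank three, depending on $n$ and $d$, which the statistician may know. A fraction $1/K$ of the nodes has a preference of size $K^{-\alpha}$ between two hidden types of neighbors. The types can be learned only from the edges of those same nodes. The information on whether a given node has the preference is then $O(d^2K^{-1-4\alpha})$, and it must reach order $\log n$ for all nodes to be classified.

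### 4.2 Multi-graphon distance

For $t>0$ define
$$r_1=\Big(\frac{tm}{d^2}\Big)^{\frac{2\alpha}{4\alpha+1}},\quad r_2=\Big(\frac td\Big)^{\frac{2\alpha}{2\alpha+1}},\quad r_3=\Big(\frac{tm}{nd^2}\Big)^{\frac{2\alpha}{4\alpha+3}},\quad r_4=\Big(\frac{tm}{nd}\Big)^{\frac{2\alpha}{2\alpha+1}},$$
$$\Psi_{\mathcal F}(t)=r_1\wedge(r_2\vee r_3),\qquad\Psi_{\mathcal S}(t)=r_1\wedge\big(r_2\vee(r_3\wedge r_4)\big).$$

**Theorem 2.** *Suppose that $nm\rho^2\le\log n$. Then*
$$1\wedge\{r_0+\Psi_{\mathcal F}(1)\}\ \lesssim\ \mathsf R(\mathcal F_\alpha)\ \lesssim\ 1\wedge\{r_0+\Psi_{\mathcal F}(\log n)\}.$$
*If (2) also holds, the same bounds hold for $\mathsf R(\mathcal S_\alpha)$ with $\Psi_{\mathcal S}$ in place of $\Psi_{\mathcal F}$.*

Each term corresponds to a choice of $\mathcal P$. Doing no clustering gives $r_1$. Clustering the nodes of $V$ gives $r_2\vee r_3$, a pair of terms analogous to those in the information threshold for high-dimensional clustering [7]. Clustering the networks as well gives $r_2\vee r_4$.

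For $1\le d\le\sqrt n$, put $m_0=d^{1/(2\alpha+1)}$. The active term then depends on $m$ as follows.

| $\Psi(1)$ | Range for $\mathcal F_\alpha$ | Range for $\mathcal S_\alpha$ |
|---|---|---|
| $r_1$ | $m\le m_0$ | $m\le m_0$ |
| $r_2$ | $m_0\le m\le n/m_0$ | $m_0\le m\le n$ |
| $r_4$ | none | $n\le m\le nd^{1/(2\alpha+2)}$ |
| $r_3$ | $n/m_0\le m\le nd^2$ | $nd^{1/(2\alpha+2)}\le m\le nd^2$ |

Two cases deserve comment.

1. In the second row the rate is $d^{-1/2}+d^{-2\alpha/(2\alpha+1)}$, up to logarithms. Heterogeneity costs no power of $d$ if $\alpha\ge1/2$, and costs a power of $d$ if $\alpha<1/2$.
2. For $\alpha=t=1$ we have $r_3=(d^{-1/2})^{4/7}r_4^{3/7}=n^{-2/7}r_1^{5/7}$. Hence, when $nm\rho^2\le\log n$, both Lipschitz classes have the rate
$$1\wedge\{n^{-1/2}+(nm\rho)^{-1/2}+(n^3m\rho^2)^{-2/7}\}$$
up to logarithms. Slow variation across networks does not improve the exponents.

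### 4.3 Sparsity

The conditions for consistency need no restriction on the density.

**Corollary 1.** *Fix $\alpha\in(0,1]$, let $\mathcal C$ be $\mathcal S_\alpha$ or $\mathcal F_\alpha$, and let $m$ and $\rho$ depend on $n\to\infty$. Then*
$$\bar{\mathsf R}(\mathcal C)\to0\iff\frac{nm\rho}{\log n}\to\infty,\qquad \mathsf R(\mathcal C)\to0\iff\frac{nm\rho\wedge n^3m\rho^2}{\log n}\to\infty.$$

The extra condition matters when $n^2\rho\to0$, as when interactions are recorded in very short time windows. Then $n^3m\rho^2$ is the order of the number of edges at a node that share their network with some other edge.

## 5 Conclusion

Distances between the nodes of a Hölder multi-graphon can be estimated uniformly even when most pairs have no common neighbor. In the regimes studied, the rate for the flattened distance depends on $m$ and $\rho$ only through the total degree. The rate for the multi-graphon distance also depends on how the edges are divided among networks.

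The logarithmic gap in Theorem 2 remains open, as do the rates in the denser regimes that the two theorems exclude. We also do not know which rates of Algorithm 1 are attainable in polynomial time. The results of [15] suggest that not all of them are.

## Appendix A: Proofs

### A.1 Upper bounds

We begin with concentration bounds for truncated counts.

**Lemma 1.** *Let $W=(N/\nu)Z$, where the coordinates $Z_e$ are independent and each is a sum of independent Bernoulli variables. Suppose that $\mathbb EW\in[0,M]^E$. Let $\pi$ have cells of size at least $N/p$, and put*
$$\mu=\nu/p,\quad B=2M+1/(\mu\delta),\quad U=(\Pi W)\wedge B,\quad c=\Pi\,\mathbb EW.$$
*For fixed $h\in\mathbb R^E$ and $t\ge1$, each of the following holds with probability at least $1-2e^{-t}$:*

- *(i) $|\langle W-\mathbb EW,h\rangle|\lesssim\sqrt{t/\nu}\,\|h\|+(t/\nu)\|h\|_\infty$;*
- *(ii) $|\langle U-c,h\rangle|\lesssim\sqrt{t/\nu}\,\|h\|+(t/\nu)\|h\|_\infty+\delta\|h\|_1$;*
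- *(iii) $\|\Pi W-U\|_1\lesssim\delta+t/\nu$;*
- *(iv) $\|U-c\|^2\lesssim1/\mu+Bt/\nu$.*

*Proof.* Part (i) is Bernstein's inequality. For a cell $b$, put
$$X_b=\sum_{e\in b}Z_e,\quad\mu_b=\nu|b|/N,\quad\lambda_b=\mathbb EX_b,\quad\tau_b=B\mu_b.$$
Then $\sum_b\mu_b=\nu$, $\lambda_b\le M\mu_b$ and $\tau_b\ge2\lambda_b+1/\delta$. On the cell, $U=(X_b\wedge\tau_b)/\mu_b$ and $c=\lambda_b/\mu_b$. Dropping the index, we have $\mathbb Ee^{sX}\le\exp\{\lambda(e^s-1)\}$ for all real $s$. Hence
$$\mathbb E(X-\tau)_+\le\mathbb Ee^{(X-\tau)_+}-1\le e^{-\tau}(\mathbb Ee^X-1)\le2\lambda e^{2\lambda-\tau}\le2\lambda\delta. \tag{3}$$
Since $\nu\|\Pi W-U\|_1=\sum_b(X_b-\tau_b)_+$, the exponential Markov inequality gives (iii).

For (ii), inequality (3) shows that $\|c-\mathbb EU\|_\infty\le2M\delta$. If $X'$ is an independent copy of $X$ and $|s|\le1$, then
$$\mathbb Ee^{s(X\wedge\tau-\mathbb E(X\wedge\tau))}\le\mathbb E\cosh\big(s(X\wedge\tau-X'\wedge\tau)\big)\le\mathbb E\cosh\big(s(X-X')\big)\le e^{2\lambda s^2}.$$
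The log moment generating function of $\nu\langle U-\mathbb EU,h\rangle$ is therefore at most $2s^2M\nu\|h\|^2$ for $|s|\le1/\|h\|_\infty$. A Chernoff bound gives (ii).

For (iv), write $\|U-c\|^2=(B/\nu)\sum_bY_b$ with $Y=(X\wedge\tau-\lambda)^2/\tau$. We have $Y\le\tau$ and $Y\le(X-\lambda)^2/\tau$, so $\mathbb EY\le\lambda/\tau$. Also $\mathbb E\cosh(s(X-\lambda))\le e^{\lambda s^2}$ for $|s|\le1$. For $1\le u\le\tau$, take $s=\sqrt{u/\tau}$ and use $\lambda/\tau\le1/2$ to get
$$\mathbb P(Y>u)\le\frac{e^{\lambda u/\tau}-1}{\cosh u-1}\lesssim\frac\lambda\tau e^{-u/3}.$$
Integrating gives $\mathbb Ee^{Y/4}\le1+O(\lambda/\tau)\le1+O(1/B)$. There are at most $p$ cells, so $\sum_bY_b\lesssim p/B+t$ with probability at least $1-e^{-t}$. ∎

*Proof of Proposition 1.* Put $\mu=\nu/p$, $\eta=H/\nu$ and $\eta_0=k\log n/\nu\le\eta$. As $\nu\asymp kd$, assumption (c) gives
$$\eta\lesssim\delta,\qquad\eta/\mu\lesssim\delta^2,\qquad\eta B\lesssim\delta,\qquad\eta_0\lesssim\delta^2. \tag{4}$$
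The union bounds below have total failure probability $O(1/n)$.

*Step 1: coupling with independent colors.* (A related device appears in [3].) Consider an entry $(a,e)$, $a\in R$, with edge probability $q$. Draw independent uniforms $\omega^1,\dots,\omega^4$. Place an edge of color $s$ if $s$ is the first index with $\omega^s\le q/(4-(s-1)q)$, and no edge if there is no such index. Each color has probability exactly $q/4$, so this generates the colored data.

Put $Z^s_{ae}=1\{\omega^s\le q/4\}$. These variables are independent, and $(Z^3,Z^4)$ is independent of $(A^1,A^2)$. Moreover,
$$\mathbb P(A^s_{ae}\ne Z^s_{ae})\le\tfrac34q^2+\tfrac3{16}q^2\le M^2\rho^2.$$
Since $N\rho^2\le\log n$, a Chernoff bound shows that $A_a^s$ and $Z_a^s$ differ in $O(\log n)$ entries, for all $a\in R$ and all $s$.

Let $W_S^s=\frac4{k\rho}\sum_{a\in S}Z_a^s$, which has mean $f_S$, and let $\tilde U^s_{S,\pi}=(\Pi W^s_S)\wedge B$. Then $\|U^s_{S,\pi}-\tilde U^s_{S,\pi}\|_1\lesssim\eta_0$ for all $S,\pi,s$. By (4), replacing $U$ by $\tilde U$ changes an inner product with any vector bounded by $B$ by $O(\delta)$. We use this freely.

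*Step 2: the selected partitions.* Apply Lemma 1 with $t=5H$ to all pairs $(S,\pi)$, of which there are at most $e^H$. Fix one pair, omit it from the notation for $U$ and $\tilde U$, and put $c=\Pi f_S=\Pi g_S$.

Part (i) with $h=1$ gives $\|\tilde U^2\|_1\lesssim1$, and part (iv) gives $\|\tilde U^2-c\|^2\lesssim1/\mu+\delta$. Conditionally on $Z^2$, part (ii) yields
$$|\langle\tilde U^1-c,\tilde U^2-c\rangle|\lesssim\sqrt{\eta(1/\mu+\delta)}+\eta B+\delta\lesssim\delta.$$
For $s=1,2$, part (iii) followed by part (i) with $h=g_S-c$ gives
$$\langle\tilde U^s-c,c\rangle=\langle W_S^s-f_S,c\rangle+O(\delta)=\langle W^s_S-f_S,g_S\rangle+O\big(\delta+\sqrt\delta\,\|g_S-c\|\big).$$
Since $\|c\|^2=\|g_S\|^2-\|g_S-c\|^2$, we obtain
$$\langle U^1,U^2\rangle=\zeta_S-\|g_S-c\|^2+O\big(\delta+\sqrt\delta\,\|g_S-c\|\big),$$
where $\zeta_S$ does not depend on $\pi$. By (b) and convexity, $\|g_S-\Pi^*g_S\|^2\lesssim\delta$. Comparing the maximizer $\pi_S$ with $\pi^*$ shows that $c_S:=\Pi_Sg_S$ satisfies
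$$\|g_S-c_S\|^2\lesssim\delta\quad\text{for all }S. \tag{5}$$

*Step 3: inner products.* Condition on $(A^1,A^2)$, which fixes all the $\pi_S$. Apply Lemma 1 with $t=5k\log n$ to $\tilde U^s_S=\tilde U^s_{S,\pi_S}$ for $s=3,4$. Parts (i) and (iv) give $\|\tilde U_S^s\|_1\lesssim1$ and $\|\tilde U^s_S\|^2\lesssim1+1/\mu$. By (4), $\eta_0(1+1/\mu)\lesssim\delta^2$.

Part (ii) now shows that
$$\langle\tilde U_S^3-c_S,\tilde U_T^4\rangle,\qquad\langle c_S,\tilde U^4_T-c_T\rangle,\qquad\langle f_i,\tilde U_S^3-c_S\rangle$$
are all $O(\delta)$, uniformly in $S,T,i$. For the first we condition also on $Z^4$. Writing $c_u=\sum_Su_Sc_S$, it follows that
$$G(u)=\|c_u\|^2+O(\delta)\quad\text{whenever }\textstyle\sum_S|u_S|\le2. \tag{6}$$

For $i\notin R\cup V$, the row $A_i$ is independent of $\mathcal L$ and of the vectors $U^3_S$. These vectors satisfy $\|U_S^3\|^2\lesssim1+1/\mu$ and $\|U^3_S\|_\infty\le B$. Apply (i) to $A_i/\rho$, with $N\rho$ in place of $\nu$ and $t=4\log n$. There are at most $n^2$ pairs $(i,S)$ with $S\in\mathcal L$, and $\langle f_i,c_S\rangle=\langle g_i,c_S\rangle$. Hence
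$$\langle A_i/\rho,U_S^3\rangle=\langle g_i,c_S\rangle+O(\delta)\quad\text{for all }i\notin R\cup V,\ S\in\mathcal L. \tag{7}$$

*Step 4: the convex hull.* By (a) and (5), every $S$ satisfies
$$\Big\|c_S-\frac1k\sum_{a\in S}c_{S_a}\Big\|\lesssim\sqrt\delta.$$
By (6), the list $\{S_a:a\in R\}$ thus has criterion $O(\delta)$ in line 3 of the algorithm. So does the minimizer $\mathcal L$. Using (6) again, every $c_S$ lies within $O(\sqrt\delta)$ of $\{c_w:w\in\mathcal W(\mathcal L)\}$. By (a) and (5), so does every $g_i$.

By (1), (6) and (7), the objective in line 4 equals $\|g_i\|^2-\|g_i-c_w\|^2+O(\delta)$. Hence $\|g_i-c_{w_i}\|^2\lesssim\delta$. For the same reason, the output before clipping equals
$$\|g_i-g_j\|^2-\|(g_i-c_{w_i})-(g_j-c_{w_j})\|^2+O(\delta)=\|g_i-g_j\|^2+O(\delta).$$
Clipping cannot increase the error. ∎

We next record two facts about the random positions.

**(F1)** *The expected maximum of the difference between $\|g_i-g_j\|^2$ and the target distance, in absolute value, is $O(n^{-1/2})$.*

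Given the $z_l$, this difference is a centered empirical mean over $(x_v)_{v\in V}$. The summand is bounded and is uniformly $\alpha$-Hölder in the index $(x_i,x_j)\in[0,1]^2$. The class of summands therefore has sup-norm covering numbers $O(\epsilon^{-2/\alpha})$. For a bounded class with finite bracketing entropy integral, the expected supremum of the deviation is $O(|V|^{-1/2})$ [18, Corollary 19.35].

**(F2)** *Let $K=\lceil\delta^{-1/(2\alpha)}\rceil$ and $k=\lfloor n/(10K)\rfloor$, and suppose that $K\lesssim n^{1-c}$ for some $c=c(\alpha)>0$. With probability $1-O(1/n)$, each of the $K$ equal subintervals of $[0,1]$ contains at least $k$ nodes of $R$ and $k$ nodes of $V$.*

This is a Chernoff bound. On this event, (a) holds with $S_a$ taken from the interval containing $x_a$. All errors are at most $M^2$, so events of probability $O(1/n)$ do not affect our risk bounds.

*Proof of Proposition 2.* We may take $\alpha=1/2$. Then $K\le2\sqrt n$, and (F2) applies.

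We use the matrix Bernstein inequality [17, Theorem 1.6] in the following form. Let $X_r$ be independent centered matrices with dimensions at most $n$ and norms at most $b$. Let $\sigma^2$ bound the norms of $\sum\mathbb EX_rX_r^\top$ and $\sum\mathbb EX_r^\top X_r$. Then $\|\sum X_r\|_{\rm op}\lesssim\sigma\sqrt{\log n}+b\log n$ with probability at least $1-n^{-3}$.

Let $\bar A$ and $F$ have rows $\bar A_a$ and $g_a$, $a\in R$. Taking $\sigma^2=Mn/(m\rho)$ and $b=1/(m\rho)$ gives $\|\bar A-F\|_{\rm op}\lesssim n\delta$.

Rounding each $x_a$ to the left end of its interval approximates $F$ by a matrix of rank at most $K$, with squared Frobenius error at most $L^2n^2/K$. Thus the $(2K+1)$th singular value of $F$ is at most $Ln/K$. Weyl's inequality then gives $\|F(I-P)\|_{\rm op}\lesssim n\delta$. For each $k$-subset $S$ it follows that
$$\|(I-P)g_S\|^2\lesssim n\delta^2/k\lesssim\delta,$$
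and (a) gives $\|(I-P)g_i\|^2\lesssim\delta$.

As $P$ has trace $2K$, the map $Q$ removes at most $\delta|V|$ coordinates. For $g=g_i-g_j$, therefore,
$$\|PQg\|^2=\|g\|^2-\|(I-Q)g\|^2-\|(I-P)Qg\|^2=\|g\|^2+O(\delta).$$

Given the positions, the noise $\xi=\bar A_i-\bar A_j-g$ is independent of $P$ and $Q$. The vector $PQ\xi$ is a sum of independent centered vectors of norm $O(1/(d\delta))$, whose expected squared norms sum to $O(K/d)$. Matrix Bernstein gives
$$\|PQ\xi\|\lesssim\sqrt{K\log n/d}+\log n/(d\delta)\lesssim\sqrt\delta.$$
Finally, $h=QPQg$ has $\|h\|\le M$, and $|h_v|\le M(|V|P_{vv})^{1/2}\lesssim1/\delta$ on the retained coordinates. Bernstein's inequality gives
$$|\langle\xi,h\rangle|\lesssim\sqrt{\log n/d}+\log n/(d\delta)\lesssim\delta.$$
Expand $\|PQ(g+\xi)\|^2$, take a union bound over $i,j$, and use (F1). ∎

*Proof of the upper bound in Theorem 1.* Let $\delta$ be the expression in braces. If $\delta>1$, return zero. If $\alpha\ge1/2$, use Proposition 2.

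Otherwise $d^2\le n\log n$. Then $nm\rho^2\le\log n$, and (F2) applies because $K\lesssim n^{1/(4\alpha+1)}$. Take $\mathcal P=\{\pi_0\}$ and $p=n$, so that (b) is trivial and $H=k\log n$. The first two parts of (c) follow from $\delta\ge r_0$. The third reads $K\log n/d^2\lesssim\delta^2$, which holds because $\log n/d^2\le\delta^{2+1/(2\alpha)}$. Proposition 1 and (F1) complete the proof. ∎

*Proof of the upper bounds in Theorem 2.* Evaluate $r_1,\dots,r_4$ at $t=\log n$. The hypothesis says that $d^2\le nm\log n$. We show that each of three values of $\delta$ is attained when it is at most one. In each case $K$ and $k$ are as in (F2), the first part of (c) follows from $\delta\ge r_0$, and we conclude by Proposition 1 and (F1).

1. Let $\delta=r_0+r_1$. Then $K\lesssim n^{1/(4\alpha+1)}$. Take $\mathcal P=\{\pi_0\}$ and $p=nm$. Condition (c) reduces to $Km\log n/d^2\lesssim\delta^2$, which follows from $\delta\ge r_1$.

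2. Let $\delta=r_0+r_2+r_3$. Then $K\lesssim n^{2/(4\alpha+3)}$. Let $\mathcal P$ consist of the partitions with cells $V_b\times\{l\}$, where $V_1,\dots,V_K$ partition $V$ into sets of size at least $k$. The intervals in (F2) give (b). We have $p=N/k\lesssim Km$ and $H\lesssim n\log n$, so
$$\frac H{kd}\lesssim\frac{K\log n}d\lesssim\delta,\qquad\frac{pH}{(kd)^2}\lesssim\frac{K^3m\log n}{nd^2}\lesssim\delta^2.$$

3. Let $f\in\mathcal S_\alpha$, assume (2), and let $\delta=r_0+r_2+r_4$. Then $K\lesssim\sqrt n$. This follows from $\delta\ge n^{-1/2}$ if $\alpha\ge1/2$, and from $\delta\ge r_2$ otherwise.

   If $m<16K\log n$, use the family of case 2. If not, use cells $V_b\times\Lambda_{b'}$, where $\Lambda_1,\dots,\Lambda_K$ partition $[m]$ into sets of size at least $m/(2K)$. By a Chernoff bound, grouping the $z_l$ by intervals is admissible with probability at least $1-1/n$, and it gives (b).

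   In both situations $p\lesssim K^2\log n$, so $p$ and $H$ are $O((n+m)\log n)$. Since $\delta\ge r_2\vee r_4$, we have $(n+m)\log n/(kd)\lesssim\delta$. This gives (c). ∎

### A.2 Lower bounds

All the examples have the form
$$f(x,y;z)=1+\beta\{\phi(x)\theta(y,z)+\phi(y)\theta(x,z)\}. \tag{8}$$
Here $|\phi|,|\theta|\le1$, the function $\phi$ vanishes on $[1/2,1]$, and $\theta(\cdot,z)$ vanishes on $[0,1/2]$ and has integral zero. Both are $4\pi K$-Lipschitz in the nodal position, for an integer $K\ge2$, and $\beta\le c_0K^{-\alpha}$.

If the constant $c_0$ is small, then $f\in\mathcal F_\alpha$ and $1/2\le f\le3/2$. We have $f\in\mathcal S_\alpha$ if $\theta$ is also $4\pi K$-Lipschitz in $z$. If $\theta$ does not depend on $z$, then $f\in\mathcal G_\alpha$ and $\bar D=D$.

Call a node *left* if its position is at most $1/2$, and *right* otherwise. Pairs on the same side have edge probability $\rho$. If $i$ and $o$ are left nodes and $\phi(x_o)=0$, then
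$$D_{io}=\beta^2\phi(x_i)^2\varsigma,\qquad\varsigma=\frac1m\sum_l\int\theta(y,z_l)^2dy. \tag{9}$$
We use the functions
$$\theta_0(y)=\sin(4\pi y)1\{y\ge\tfrac12\},\qquad\psi_b(y)=\sin(4\pi Ky)1\{b-1\le2Ky\le b\},\quad b\in[2K].$$

In each example, $\varsigma$ is either a constant bounded away from zero, or one quarter of an average of terms $\sin^2(2\pi bz_l)$. Each such term is below $\epsilon$ with probability at most $\sqrt\epsilon$. By Markov's inequality, at least half of the terms are at least $\epsilon$, except with probability $2\sqrt\epsilon$. Thus $\varsigma\gtrsim1$ with probability at least $0.99$.

**Lemma 2 (Hidden sign).** *Let $\sigma$ be a uniform sign. Given $\sigma$, observe at most $k+1$ rows of at most $q$ entries each. The entries are independent Bernoulli with means $\rho(1+\sigma u_e)$, where the $u_e$ are known and $|u_e|\le\beta\le1/2$. Let $P$ be their joint law. Let $P_0$ be the law when the last row is replaced by independent Bernoulli$(\rho)$ entries. Then*
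$$\mathrm{KL}(P\|P_0)\le(2k+1)\kappa^2,\qquad\kappa=2q\rho\beta^2.$$

*Proof.* Let $X$ denote all rows but the last, and put $s=\mathbb E(\sigma\mid X)$. Let $\sigma,\sigma'$ be independent draws from the posterior given $X$. The conditional likelihood ratio of the last row has second moment
$$\mathbb E\prod_e\Big(1+\sigma\sigma'\frac{\rho u_e^2}{1-\rho}\Big)\le\cosh\kappa+s^2\sinh\kappa.$$
The conditional divergence is at most the logarithm of this quantity, hence at most $\kappa^2/2+s^2\kappa$.

Pinsker's inequality gives $\mathbb Es^2\le2I(\sigma;X)$. Given $\sigma$, each row has divergence at most $\kappa$ from a Bernoulli$(\rho)$ row, so $I(\sigma;X)\le k\kappa$. The chain rule finishes the proof. ∎

**Lemma 3.** *For all $m$ and $\rho$:*

- *(i) $\bar{\mathsf R}(\mathcal G_\alpha)=\mathsf R(\mathcal G_\alpha)\gtrsim1\wedge r_0$;*
- *(ii) if $d^2\le n\log n$, then $\bar{\mathsf R}(\mathcal G_\alpha)\gtrsim1\wedge(\log n/d^2)^{2\alpha/(4\alpha+1)}$;*
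- *(iii) $\mathsf R(\mathcal S_\alpha)\gtrsim1\wedge\{\log n/(n^3m\rho^2)\}^{1/2}$.*

*Proof.* We first describe a common reduction. Suppose that $[0,1/2]$ contains disjoint intervals $I_0,I_1,I_2$ such that
$$\phi=\phi_0\text{ on }I_0,\qquad\phi^2\ge\phi_0^2+\epsilon\text{ on }I_1,\qquad\phi=0\text{ on }I_2,$$
where $\phi_0$ is a constant, $|I_0|,|I_2|\ge1/20$ and $n|I_1|\to\infty$. With probability tending to one, all three intervals contain nodes and $I_0$ contains at least $n/40$.

Choose $J$ uniformly among the nodes in $I_1$, and put $\mathcal J=\{J\}\cup\{i:x_i\in I_0\}$. Reveal the set $\mathcal J$, the value $x_J$ and the positions of the left nodes outside $\mathcal J$. Also reveal some information, specified below, on the right nodes and the $z_l$. By exchangeability, $J$ is conditionally uniform on $\mathcal J$.

Let $P_j$ be the conditional law of the data when $J=j$. Let $P_0$ be the law obtained by replacing $\phi(x_J)$ with $\phi_0$; it does not depend on $j$. Suppose that, with probability tending to one,
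$$\max_j\mathrm{KL}(P_j\|P_0)\le\tfrac14\log n. \tag{10}$$
By Fano's inequality, no procedure then finds $J$ with probability above $1/2$. Fix a node $o$ in $I_2$. By (9), $J$ maximizes $\hat D_{jo}$ over $j\in\mathcal J$ whenever the maximal error is below $\beta^2\epsilon\varsigma/2$. Hence the risk is at least a constant times $\beta^2\epsilon$.

*The term $(\log n/d)^{1/2}$ in (i).* Take $K=2$, $\beta=c_0/2$, $\theta=\theta_0$ and $\epsilon=1\wedge(\log n/d)^{1/2}$. Let $\phi$ equal $0$ on $I_2=[0,0.05]$, $1-\epsilon$ on $I_0=[0.15,0.2]$, $1$ on $I_1=[0.3,0.35]$ and $0$ at $1/2$, with linear interpolation. Reveal all right positions. Only row $j$ differs between $P_j$ and $P_0$, so the divergence is at most $8d\beta^2\epsilon^2$. This gives (10) for small $c_0$.

*Part (ii).* Take
$$K=2\vee\lceil(d^2/\log n)^{1/(4\alpha+1)}\rceil,\quad\beta=c_0K^{-\alpha},\quad\phi=\psi_1,\quad\theta=\theta_0.$$
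Let $I_1=\{\phi\ge1/2\}$, which has length $1/(6K)$, and take $I_0,I_2\subset[1/4,1/2]$. Thus $\phi_0=0$ and $\epsilon=1/4$. Since $n/K\to\infty$, with probability tending to one at most $n/K$ nodes lie in the support of $\phi$.

Reveal $|\theta_0(x_v)|$ for each right node $v$. The signs remain independent and uniform. The informative entries split into at most $n$ independent blocks, one for each $v$. Lemma 2 applies to each block with $q=m$, and gives
$$\mathrm{KL}(P_j\|P_0)\le n\cdot\frac{3n}K\,(2m\rho\beta^2)^2=12c_0^4\,d^2K^{-1-4\alpha}\le12c_0^4\log n.$$
So (10) holds, and the risk is at least of order $K^{-2\alpha}$.

*Part (iii).* Take $K=2$, with $\phi$ and the intervals as in (ii), and
$$\theta(y,z)=\theta_0(y)\sin(2\pi z),\qquad\beta=\frac{c_0}2\Big(1\wedge\frac{\log n}{n^3m\rho^2}\Big)^{1/4}.$$
Reveal all right positions and all $|\sin(2\pi z_l)|$. Each network is now a block with one hidden sign. Lemma 2 with $k=q=n$ bounds the divergence by $12n^3m\rho^2\beta^4$, which gives (10).

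*The term $n^{-1/2}$ in (i).* Here we use two hypotheses. Take $K=2$, $\beta=c_0/2$, $\phi=\psi_1$ and
$$\theta(y)=\sin\big(2\pi(y-\tfrac12)/t\big)1\{\tfrac12\le y\le\tfrac12+t\},\qquad t\in\{\tfrac14,\ \tfrac14+c_0n^{-1/2}\}.$$
Reveal the left positions and the values $\theta(x_v)$ of the right nodes. Given these, the law of the data does not depend on $t$. The revealed variables depend on $t$ only through the probability $t$ of a nonzero value. Their two joint laws thus have divergence $O(c_0^2)$.

Since $\varsigma=t/2$, equation (9) turns a distance estimator into an estimator of $t$ with comparable error. This only requires left nodes with $\phi(x_i)\ge1/2$ and $\phi(x_o)=0$, which exist with probability tending to one. Le Cam's two-point bound gives the claim. ∎

*Proof of the lower bound in Theorem 1.* If $d^2\le n\log n$, combine parts (i) and (ii) of Lemma 3. If $\alpha\ge1/2$, part (i) suffices, since the last term of the rate is at most $r_0$ whenever $r_0\le1$. ∎

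*Proof of the lower bounds in Theorem 2.* Lemma 3(i) gives the term $r_0$, so we may assume $\Psi(1)\ge n^{-1/2}$. Evaluate $r_1,\dots,r_4$ at $t=1$, and put
$$K_q=r_q^{-1/(2\alpha)},\qquad K=2\vee\lceil\Psi(1)^{-1/(2\alpha)}\rceil,\qquad k=n/K.$$
Then $K\ge K_1$, and one of the following holds:

- **Case A:** $K\ge K_2$.
- **Case B:** $K\ge K_3$ and, for the class $\mathcal S_\alpha$, also $K\ge K_4$.

We check that $K\lesssim n^{1-c}$ for some $c=c(\alpha)>0$. The hypothesis gives $K_1^{4\alpha+1}\le n\log n$ and $K_3^{4\alpha+3}\le n^2\log n$, which suffices for $\mathcal F_\alpha$. For $\mathcal S_\alpha$, condition (2) gives either $K\lesssim\sqrt n$ or $K_2\le\sqrt{n\log n}$.

In (8) take $\beta=c_0K^{-\alpha}$, $\phi=\psi_1$ and
$$\theta(y,z)=\sum_{b=1}^K\psi_{K+b}(y)s_b(z).$$
For $\mathcal S_\alpha$, let $s_b(z)=\sin(2\pi bz)$. For $\mathcal F_\alpha$, let $s_b(z)=\pm1$ according to the $b$th binary digit of $z$. In both cases the $s_b$ are orthogonal, and $(s_b(z_l))_b$ has a symmetric law.

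With probability tending to one, the support of each $\psi_b$ contains at most $k$ nodes. By (9), $\max D_{ij}\gtrsim\beta^2$ with probability at least $0.98$. Under $f\equiv1$ all distances vanish. Since $\beta^2\asymp1\wedge\Psi(1)$, it suffices to show that the two laws of the data are within total variation $1/2$.

We reveal side information $\mathcal I$, a function of the positions that has the same law under both hypotheses. It always includes the side of each node and all the values $|\phi(x_i)|$. Let $(x,z)$ and $(x',z')$ be conditionally independent copies of the positions given $\mathcal I$, and put $\gamma=\rho\beta^2/(1-\rho)$. The conditional chi-square divergence from the hypothesis $f\equiv1$ satisfies
$$1+\chi^2=\mathbb E\prod_{i,v,l}\{1+\gamma\phi(x_i)\phi(x_i')\theta(x_v,z_l)\theta(x_v',z_l')\}\le\mathbb Ee^{\gamma\Phi T}.$$
Here $i$ ranges over left nodes, $v$ over right nodes, and
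$$\Phi=\sum_i\phi(x_i)\phi(x_i'),\qquad T=\sum_{v,l}\theta(x_v,z_l)\theta(x'_v,z'_l).$$

Given $\mathcal I$, the variable $\Phi$ is independent of $T$. It is a sum of at most $k$ independent uniform signs with weights in $[0,1]$. Any such sum satisfies $|\Phi|\le k$ and, by Gaussian linearization,
$$\mathbb Ee^{u\Phi^2}\le(1-2uk)^{-1/2}\le e^{2uk}\qquad(0\le uk\le1/4). \tag{11}$$
We also use
$$\mathbb Ee^Y\le e^{\mathbb EY^2}\quad\text{for symmetric }Y\text{ with }|Y|\le1. \tag{12}$$
Since $\gamma\le2c_0^2\rho K^{-2\alpha}$,
$$\begin{aligned}\gamma^2nkm&\le4c_0^4(K_1/K)^{4\alpha+1},&\gamma km&\le2c_0^2(K_2/K)^{2\alpha+1},\\ \gamma^2k^3m&\le4c_0^4(K_3/K)^{4\alpha+3},&\gamma kn&\le2c_0^2(K_4/K)^{2\alpha+1}.\end{aligned} \tag{13}$$

*Case A.* Reveal also all the $z_l$, and put $\Gamma_{bb'}=\sum_ls_b(z_l)s_{b'}(z_l)$. By orthogonality, $\mathbb E\Gamma_{bb'}^2\le m$ for $b\ne b'$. So with probability at least $0.99$,
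$$K^{-2}\sum_{b,b'}\Gamma_{bb'}^2\le100(m+m^2/K).$$
Given $\mathcal I$, the variable $T$ is a sum over right nodes of independent symmetric terms. Each is bounded by $m$ and has second moment at most $K^{-2}\sum\Gamma_{bb'}^2$. By (13), $\gamma km\le1$. Applying (12) and then (11),
$$\mathbb Ee^{\gamma\Phi T}\le\mathbb E\exp\{100\gamma^2n(m+m^2/K)\Phi^2\}\le\exp\{200\gamma^2nkm+200(\gamma km)^2\}=e^{O(c_0^4)}.$$

*Case B.* Keep the $z_l$ hidden. For each right node, reveal the index $b$ of its interval and the value $|\psi_{K+b}(x_v)|$. Then
$$T=\sum_l\sum_b\Theta_b\,s_b(z_l)s_b(z_l'),\qquad\Theta_b=\sum_v\psi_{K+b}(x_v)\psi_{K+b}(x_v').$$
The $\Theta_b$ are independent weighted sums of at most $k$ uniform signs. We claim that
$$\mathbb E\big(e^{\gamma\Phi T}\mid\Phi,\Theta\big)\le\exp\Big(m\gamma^2\Phi^2\sum_b\Theta_b^2\Big).$$
For binary digits this is Hoeffding's lemma, since the products $s_b(z_l)s_b(z'_l)$ are independent uniform signs. For sines, the terms indexed by $l$ are independent, symmetric and bounded by $n$, with second moment $\frac14\sum_b\Theta_b^2$. As $K\ge K_4$, we have $\gamma kn\le1$, and (12) proves the claim.

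By (13), $\gamma^2k^3m\le1/4$. We may thus apply (11) to each $\Theta_b$, and then to $\Phi$:
$$\mathbb Ee^{\gamma\Phi T}\le\mathbb Ee^{2\gamma^2nm\Phi^2}\le e^{4\gamma^2nkm}=e^{O(c_0^4)}.$$

In both cases $\chi^2=O(c_0^4)$ on a set of values of $\mathcal I$ of probability at least $0.98$. The total variation distance is at most $0.02+O(c_0^2)$, which is below $1/2$ for small $c_0$. ∎

### A.3 Remaining statements

*Proof of Corollary 1.* Necessity follows from parts (i) and (iii) of Lemma 3. For sufficiency, note that deleting edges independently reduces $\rho$ to any smaller value and leaves the distances unchanged.

For $\bar D$, if $d^2>n\log n$, reduce $\rho$ until equality holds. Then apply Theorem 1. For $D$, if $nm\rho^2>\log n$, reduce $\rho$ until equality holds. The new values satisfy $d\ge\sqrt{n\log n}$ and $n^3m\rho^2=n^2\log n$. With or without this reduction, $r_0$, $r_2$ and $r_3$ tend to zero at $t=\log n$, and Theorem 2 for $\mathcal F_\alpha$ applies. ∎

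*Proof of Remark 1.* Apply the argument for (F1) to the sample $(z_l)$, with the function classes
$$z\mapsto f(x,y;z)\qquad\text{and}\qquad z\mapsto\int\{f(x,y;z)-f(x',y;z)\}^2dy.$$
It shows that the integrated distances differ from ours by $O(m^{-1/2})$ in expected maximum. This gives the upper bounds.

The lower bound proofs are unchanged, except that $\varsigma$ in (9) is replaced by its expectation. For the additional term, take $K=2$, $\beta=c_0/2$, $\phi=\psi_1$ and
$$\theta(y,z)=\theta_0(y)\sin(\pi z/t)1\{z\le t\},\qquad t\in\{\tfrac14,\ \tfrac14+c_0m^{-1/2}\}.$$
Reveal all nodal positions and the values $\sin(\pi z_l/t)1\{z_l\le t\}$. As in the last part of the proof of Lemma 3, the two laws have divergence $O(c_0^2)$. The integrated multi-graphon and flattened distances between $i$ and $o$ are positive constant multiples of $\phi(x_i)^2t$ and $\phi(x_i)^2t^2$. Le Cam's bound gives a risk of order at least $m^{-1/2}$ for each. ∎
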